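# The exact price of unknown tails in the Thresholding Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the *fixed budget* thresholding bandit problem when the $K$ arms have only a moment of order $1+v$, and the learner knows neither the order $v$ nor the size of this moment. Either parameter alone can be unknown at the cost of a constant factor. We prove that when both are unknown, the budget needed for a small probability of error is multiplied by
$$(1+o(1))\sqrt{\frac{\log(q_+/q_-)\,\log K}{2\pi}},$$
where $[q_-,q_+]$ is the range of $1+1/v$. A new algorithm matches the lower bound, including its constant. The algorithm APT cannot achieve this by changing its estimator, since every index policy loses a power of $K$.

## 1. Introduction

In the *Thresholding Bandit Problem (TBP)*, a learner has $T$ samples with which to decide which of $K$ arms have a mean above a threshold $\tau$. Locatelli, Gutzeit and Carpentier (2016) showed that their algorithm APT is optimal up to constants for sub-Gaussian arms, although it knows neither the gaps nor the noise level. In their Section 2.4 they assert, without proof, that this adaptivity goes further. APT with a robust estimator should satisfy a similar guarantee under a finite moment of order $1+v$, with $v$ unknown.

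This paper determines how far such an extension can go. Let $R$ bound the $(1+v)$-norm of the noise, let $\Delta_i$ be the distance from the $i$-th mean to $\tau$, and put $q=1+1/v$. Classifying arm $i$ with error probability $\delta$ takes about $(R/\Delta_i)^q\log(1/\delta)$ samples. Changing $R$ does not affect the proportions between arms, which is why APT can ignore it. Changing $v$ does affect them, and the samples need not reveal which proportions are right.

Heavy tails have been studied in two neighbouring settings.

- For the *cumulative regret*, Bubeck et al. (2013) treat known parameters. Unknown parameters cost a power of $T$ in the worst case (Genalti et al., 2024; Genalti and Metelli, 2026). Do and Nguyen (2026) study the classes on which adaptation remains possible.
- For *best arm identification*, Yu et al. (2018) obtain exponentially small errors under known moment bounds. Kagrecha et al. (2022) show that an algorithm that is consistent without such bounds cannot have an error exponentially small in $T$ on every problem.

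Because of this last obstruction, we give the target error probability $\delta$ to the learner, as is standard in robust estimation (Devroye et al., 2016). The remaining question is the cost of *allocating* samples without knowing the tails. We know of no earlier lower bound on this cost for the TBP, and the usual tool for oblivious allocation, successive rejects (Audibert et al., 2010), carries a factor $\log K$. Table 1 gives the answer.

| Learner | Factor on the budget |
|---|---|
| $v$ known, $R$ unknown | $\Theta(1)$ |
| $R$ known, $v$ unknown | $O(1)$ |
| Both unknown, best algorithm | $\Theta(\sqrt{\log K})$ |
| Same, for $K\to\infty$ and $\log(1/\delta)\gg\log K$ | $(1+o(1))\sqrt{\log(q_+/q_-)\log K/(2\pi)}$ |
| Both unknown, any index policy | $\Omega\big(K^{(1-q_-/q_+)/2}\big)$ |

*Table 1. Our results, for $\delta\le\min(1/4,1/K)$ and $q$ in a fixed interval $[q_-,q_+]$.*

Section 2 presents the setting, the lower bound and the algorithm. Section 3 treats best arm identification with a known highest mean. All proofs are in Appendix A.

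## 2. The Thresholding Bandit Problem with unknown tails

### 2.1 Problem formulation

**Learning setting.** There are $K\ge2$ independent arms. Arm $i$ produces i.i.d. samples from a distribution $\nu_i$ with mean $\mu_i\neq\tau$. By translation we take $\tau=0$, and we write $\Delta_i=|\mu_i|$.

Fix an interval $Q=[q_-,q_+]\subset[2,\infty)$ and let $\Lambda=\log(q_+/q_-)$. For $q\in Q$, write $p=q/(q-1)=1+v$. A pair $(R,q)\in(0,\infty)\times Q$ is *admissible* for a problem if
$$\mathbb E_{X\sim\nu_i}|X-\mu_i|^p\le R^p\qquad\text{for all }i.$$

**Objective.** The learner knows $K$, $Q$, the budget $T$ and a level $\delta\le1/4$. It draws at most $T$ samples adaptively and announces a sign for each mean. It makes an *error* if any sign is wrong. We write $\ell=\log(1/\delta)$.

**Problem complexity.** For an admissible pair, set
$$H=K+\sum_{i=1}^K(R/\Delta_i)^q .$$
An algorithm is *$\rho$-adaptive* if, for every budget, every problem and every admissible pair,
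$$T\ge\rho H\ell\quad\Longrightarrow\quad\mathbb P(\text{error})\le\delta .$$
The *price* $\rho^*(K,\delta)$ is the infimum of the $\rho$ for which such an algorithm exists.

**The envelope of the allocations.** For a vector $d$ of positive gaps, define
$$w_i(q;d)=\frac{d_i^{-q}}{\sum_jd_j^{-q}},\qquad W_i(d)=\max_{q\in Q}w_i(q;d),\qquad S_K=\sup_d\sum_iW_i(d).$$
The supremum is over vectors with at most $K$ coordinates. Thus $W_i(d)$ is the largest share of the budget that any exponent assigns to arm $i$. In universal coding, $\sum_iW_i(d)$ is called the Shtarkov sum of the family $w(q;d)$ (Shtarkov, 1987). We have $S_K\ge1$, with equality if $Q$ is a point.

### 2.2 A lower bound

Suppose that every arm $i$ keeps returning the same value $d_i>0$. Any one of them could be hiding a rare outlier that makes its mean negative. Each arm can do so under the exponent most favourable to it, so the learner must pay for the whole envelope.

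**Theorem 1.** *Let $\gamma=\log((1-\delta)/\delta)/\ell\in[3/4,1)$. For every $d\in(0,\infty)^K$ and $\varepsilon\in(0,1]$,*
$$\rho^*(K,\delta)\ge\frac{\gamma}{(1+2\varepsilon)^{q_+}}\sum_{j=1}^K\frac1{W_j(d)^{-1}+\varepsilon^{-q_+}} .$$

The hard gaps are explicit.

**Corollary 1.** *Let $\Lambda>0$, $\sigma=(\log K)/\Lambda$ and $G_K=\Gamma(\sigma+1)(e/\sigma)^\sigma$. The gaps $d_j=\exp(\sigma j^{1/\sigma}/q_+)$ satisfy $W_j(d)\ge1/(jG_K)$. Consequently,*
$$\rho^*(K,\delta)\ge\frac{\gamma}{(1+2\varepsilon)^{q_+}}\cdot\frac{\log K}{G_K+\varepsilon^{-q_+}},\qquad\text{and}\qquad\frac{\log K}{G_K}\sim\sqrt{\frac{\Lambda\log K}{2\pi}}\quad(K\to\infty).$$

### 2.3 Algorithm EAT and associated upper bound

Algorithm EAT (Envelope Allocation for Thresholding) first estimates the gaps cheaply, allowing a bounded number of estimates to be wrong. It then spends most of its budget checking the estimated signs, in the proportions $W_i$. Two short phases handle the arms that fail this check.

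**Estimator.** Let $\mathrm{MoM}(k,n)$ be the median of $k$ averages of $n$ fresh samples each (Alon et al., 1996; Bubeck et al., 2013). For any admissible pair,
$$\mathbb P\big(|\mathrm{MoM}(k,n)-\mu_i|>r(n)\big)\le e^{-k/8},\qquad r(n):=8Rn^{-1/q}.\tag{1}$$
Indeed, independent centred variables satisfy $\mathbb E|\sum_tY_t|^p\le2\sum_t\mathbb E|Y_t|^p$ for $1\le p\le2$ (von Bahr and Esseen, 1965). So each average deviates by more than $r(n)$ with probability at most $2/8^p\le1/4$, and Hoeffding's inequality gives (1).

**Constants.** Fix $\varepsilon\in(0,1/10]$. The following depend only on $\varepsilon$ and $q_+$:
$$A=4q_+^2\Big(q_++\log\frac{4q_+^2}{\varepsilon}\Big),\qquad\alpha=\frac{\varepsilon}{4(q_++A)},\qquad\eta=(\alpha/10)^{q_+},$$
$$\kappa=4^{q_+},\qquad a=(8/\alpha)^{q_+},\qquad m=\lceil96\kappa^2a/\varepsilon\rceil .$$
Let $h=T/\Phi$, with $\Phi$ as in Theorem 2 below. This is the largest complexity that the budget is meant to cover. Put $b=ah$, $h'=(1-\alpha)^{-q_+}h$, and
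$$k=\Big\lceil8\log(2aK^2)+\frac8m\log\frac4\delta\Big\rceil,\qquad k'=\Big\lceil8\log\frac{8K}\delta\Big\rceil,\qquad L=\log\frac4\delta+\frac{\log(2K)}\alpha .$$

**Algorithm.** During Phase 1, arm $i$ has a block length $n_i$ and an estimate $\hat\mu_i=\mathrm{MoM}(k,n_i)$. It is *active* if $n_i<b$. Write $d_i=|\hat\mu_i|$, and let $J$ consist of all arms except the $m$ with smallest $d_i$ (so $J=\emptyset$ if $K\le m$). For $u\in Q$, set
$$\lambda(u)=\min_{i\text{ active}}n_id_i^u,\qquad Z(u)=\sum_{i\in J}d_i^{-u},$$
with the convention $0\cdot\infty=0$.

> **Algorithm EAT**
>
> **Phase 1.** Start with $n_i=\lceil h/K\rceil$ for all $i$ and repeat the following step. Take the *smallest* $u\in Q$ with $\lambda(u)Z(u)\le\kappa b$, double $n_i$ for an active arm attaining $\lambda(u)$, and recompute $\hat\mu_i$. Stop when there is no active arm or no such $u$, or when the step would bring the cost of the phase above $12kb(m+\kappa^2S_K)$. Freeze $J$, the $d_i$ and the signs $s_i$ of the $\hat\mu_i$.
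>
> **Phase 2.** For each $i\in J$, let $N_i=h'W_i(d_J)+1/\eta$. Draw $\lceil N_iL/(1-2\varepsilon)\rceil$ samples $X$, and let $y$ be $s_iX/(N_id_i)$ clipped to $[-1,1]$. *Confirm* $s_i$ if the average of $y$ is at least $(1-4\alpha)/N_i$ and the average of $y^2$ is at most $4\alpha/N_i$.
>
> **Phase 3.** For each unconfirmed $i\in J$, confirm $s_i$ if $s_i\,\mathrm{MoM}(k',\lceil32^{q_+}N_i\rceil)\ge d_i/2$.
>
> **Phase 4.** Output $s_i$ for the confirmed arms. For every other arm, output the sign of $\mathrm{MoM}(k',\lceil b\rceil)$.

If the budget runs out or an instruction is undefined, the output is arbitrary.

Phase 1 is the rule of APT with a moving exponent. Taking the smallest exponent keeps it at or below the true one for as long as this matters, so an arm that appears easier than it is cannot cause the others to be oversampled.

**Theorem 2.** *There is a constant $C$, depending only on $\varepsilon$ and $q_+$, such that EAT errs with probability at most $\delta$ whenever $T\ge H\Phi$ for some admissible pair, where*
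$$\Phi=(1+4\varepsilon)S_K\,\ell+C(\ell+S_K\log K).$$
*The same holds with any upper bound on $S_K$ used in its place.*

It remains to show that the gaps of Corollary 1 are asymptotically the worst.

**Theorem 3.** *If $\Lambda>0$, then $S_K\sim\sqrt{\Lambda\log K/(2\pi)}$ as $K\to\infty$.*

Combining Corollary 1 with Theorems 2 and 3, and letting $\varepsilon\to0$ last, gives the main result.

**Corollary 2.** *Let $q_-<q_+$. For all $K\ge2$ and $\delta\le\min(1/4,1/K)$, we have $\rho^*(K,\delta)=\Theta(\sqrt{\log K})$, with constants depending only on $Q$. If $K\to\infty$ and $\log(1/\delta)/\log K\to\infty$, then*
$$\rho^*(K,\delta)=(1+o(1))\sqrt{\frac{\log(q_+/q_-)\,\log K}{2\pi}} .$$

### 2.4 Discussion

**One unknown parameter is free.** If $v$ is known, then $S_K=1$, and Theorems 1 and 2 give $\rho^*=\Theta(1)$ for $\delta\le1/K$. Knowing $R$ is also enough.

**Proposition 1.** *There is an algorithm that is given $R$ but not $q$, and errs with probability at most $\delta$ whenever $T\ge C'H\log(K/\delta)$. Here $C'$ depends only on $q_+$.*

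When one parameter is fixed, the curves $n\mapsto Rn^{-1/q}$ are nested, and the learner can aim at the highest one it can afford. When both vary, the curves cross.

**Changing the estimator in APT is not enough.** An *index policy* applies one deterministic function to the list of samples of each arm, and pulls the arm with the smallest value. Ties go to the smallest label. The function may depend on $K,Q,T,\delta$, and the final decision is arbitrary. This covers APT with any deterministic estimator, as well as the unweighted index algorithms of Tao et al. (2019) and Ouhamma et al. (2021).

**Theorem 4.** *For $K\ge3$, every $\rho$-adaptive index policy satisfies*
$$\rho\ge\frac{K^{(1-q_-/q_+)/2}}{16\cdot3^{q_+}} .$$

For instance, if $v$ may be anywhere in $[1/3,1]$, index policies lose a factor of order at least $K^{1/4}$.

**Comparison with existing techniques.** Rare outliers are the standard device for heavy-tailed lower bounds (Bubeck et al., 2013; Devroye et al., 2016), and flipping one arm at a time follows Locatelli et al. (2016). The analysis of Phase 2 uses an influence function in the manner of Catoni (2012).

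The square root in Theorem 3 has the same origin as the square-root length of the cooling schedules of Štefankovič et al. (2009). The constant $\sqrt{2\pi}$ is familiar from the large-sample formula of Rissanen (1996) for a fixed family. Here we need a bound for a single observation, uniformly over families. Our proof uses a Gaussian kernel inequality, suggested by the comparison of spread and magnitude in Willerton (2015).

**Scope.** The interval $Q$ is fixed and bounded, and we treat exact classification, which is the case of precision zero in Locatelli et al. (2016). The constant $C$ is large and has not been optimized. EAT is designed to identify the price, and we make no claim about its practical performance.

## 3. Extension to best arm identification with known highest mean

Locatelli et al. (2016) observed that thresholding at the highest mean $\mu^*$ identifies the best arm. Our results transfer in the same way. Consider problems with a unique best arm $i^*$, and let
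$$H=K+\sum_{i\ne i^*}\big(R/(\mu^*-\mu_i)\big)^q .$$
Define the price as before, an error now being a failure to return $i^*$.

**Theorem 5.** *Let $K\to\infty$ and $\log(1/\delta)/\log K\to\infty$.*

1. *If $\mu^*$ is known, the price is $O(1)$ when $q_-=q_+$, and $(1+o(1))\sqrt{\Lambda\log K/(2\pi)}$ when $q_-<q_+$.*
2. *If $\mu^*$ is unknown, the price is at least $(2^{-q_+}-o(1))\log K$, even when $q_-=q_+$.*

Part 2 adapts the construction of Carpentier and Locatelli (2016). For sub-Gaussian arms, knowing $\mu^*$ removes their factor $\log K$. With unknown tails, it reduces that factor to its square root.

**Conclusion.** The adaptivity of APT extends at constant cost to one unknown tail parameter, but not to two. With two, the optimal price is asymptotically the largest Shtarkov sum of the candidate allocations. It grows as $\sqrt{\log K}$, and no index policy attains it.

## A. Proofs

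### A.1 Proof of Theorem 1 and Corollary 1

**Step 0: The reference problem.** Fix a $\rho$-adaptive algorithm, and let $T_j$ be its number of pulls of arm $j$. In problem $\mathcal B^0$, arm $i$ always returns $d_i$. Let $E$ be the event that all signs are announced positive. Every $R>0$ is admissible for $\mathcal B^0$, so $\mathbb P_0(E)\ge1-\delta$ once $T>\rho K\ell$.

**Step 1: A hidden outlier.** Fix $j$, and take $q$ attaining $W_j(d)$. Problem $\mathcal B^j$ differs from $\mathcal B^0$ only in arm $j$, which returns
$$d_j-(1+\varepsilon)d_j\,\xi/\theta,\qquad\xi\sim\mathrm{Bernoulli}(\theta).$$
This arm has mean $-\varepsilon d_j$, and its centred $p$-th moment is at most $((1+\varepsilon)d_j)^p\theta^{1-p}(1+\theta^{p-1})$. Hence $R=(1+2\varepsilon)d_j\theta^{-1/q}$ is admissible with $q$ when $\theta$ is small. For this pair,
$$H\le K+c_j/\theta,\qquad c_j:=(1+2\varepsilon)^{q_+}\big(W_j(d)^{-1}+\varepsilon^{-q_+}\big).$$
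Choose $\theta=c_j/(T/(\rho\ell)-K)$, which tends to $0$ as $T\to\infty$. Then $T\ge\rho H\ell$, so $\mathbb P_j(E)\le\delta$ for large $T$.

**Step 2: A change of measure.** Run the algorithm on both problems with the same internal randomness. The two runs coincide unless an outlier is drawn. With $t_j=\mathbb E_0[T_j\mid E]$, Jensen's inequality gives
$$\delta\ge\mathbb E_0\big[\mathbf 1_E(1-\theta)^{T_j}\big]\ge(1-\delta)(1-\theta)^{t_j}.$$
Thus $t_j\ge\gamma\ell/(-\log(1-\theta))$, and
$$\liminf_{T\to\infty}\frac{t_j}T\ge\frac\gamma{\rho c_j}.\tag{2}$$
Since $\sum_jt_j\le T$, Theorem 1 follows.

**Step 3: The hard gaps.** Take $d$ as in Corollary 1, and let $q_j=q_+j^{-1/\sigma}$. This lies in $Q$ because $K^{1/\sigma}=q_+/q_-$. We have $d_i^{-q_j}=\exp(-\sigma(i/j)^{1/\sigma})$, so
$$\frac1{w_j(q_j;d)}\le e^\sigma\int_0^\infty e^{-\sigma(t/j)^{1/\sigma}}dt=jG_K .$$
Corollary 1 follows from $\sum_{j\le K}1/j\ge\log K$ and Stirling's formula $G_K\sim\sqrt{2\pi\sigma}$. ∎

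### A.2 Proof of Theorem 2

We first analyse the test of Phase 2, which does not use $q$.

**Lemma 1.** *Let $X$ have mean $\mu$ and satisfy $\mathbb E|X-\mu|^p\le R^p$, with $q\in Q$. Let $d>0$ and $N\ge1/\eta$, and let $y$ be $x=X/(Nd)$ clipped to $[-1,1]$. Say that $n$ independent samples pass if the average of $y$ is at least $(1-4\alpha)/N$ and the average of $y^2$ is at most $4\alpha/N$.*

*(a) If $\mu\le0$ and $(R/d)^q\le N$, they pass with probability at most $e^{-(1-2\varepsilon)n/N}$.*

*(b) If $(1-\alpha)d\le\mu\le2d$ and $(R/d)^q\le\eta N$, they fail with probability at most $2e^{-\alpha n/N}$.*

*Proof.* (a) Put $\phi(x)=qy-Ay^2$ and $g(z)=1+qz+(q-1+\varepsilon)|z|^p$. We claim that
$$e^{\phi(x)}\le g(z)\qquad\text{whenever }x\le z.\tag{3}$$

First let $x=z$. If $|z|\le1/(2q)$, then $\phi(z)\le qz-q^2z^2\le\log(1+qz)\le\log g(z)$. If $|z|>1/(2q)$, then
$$e^{\phi(z)}\le e^{q_+-A/(4q_+^2)}=\frac{\varepsilon}{4q_+^2}\le\varepsilon|z|^p\le g(z).$$
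The last inequality is Young's inequality $q|z|\le1+(q-1)|z|^p$.

For $x<z$, let $t$ be the point of $[x,z]$ closest to $0$. The function $\phi$ is nondecreasing on $(-\infty,0]$, and $g$ is nondecreasing on $[0,\infty)$. So $e^{\phi(x)}\le e^{\phi(t)}\le g(t)\le g(z)$, which proves (3).

Apply (3) with $z=x-\mathbb Ex\ge x$. As $p/q=p-1$, we have $\mathbb E|z|^p\le1/N$. Hence $\mathbb Ee^{\phi(x)}\le\exp((q-1+\varepsilon)/N)$. If the samples pass, the average of $\phi$ is at least $(q-4\alpha(q+A))/N\ge(q-\varepsilon)/N$. Markov's inequality gives (a).

(b) Since $1/N\le\eta$ and $\eta^{p-1}\le\eta^{1/q_+}=\alpha/10$,
$$\mathbb E|x|^p\le2\big((2/N)^p+\eta^{p-1}/N\big)\le10\eta^{p-1}/N\le\alpha/N .$$
Both $|x-y|$ and $y^2$ are at most $|x|^p$. Therefore $\mathbb Ey\ge(1-2\alpha)/N$ and $\mathbb Ey^2\le\alpha/N$. Using $e^{-y}\le1-y+y^2$ and $e^{y^2}\le1+2y^2$ on $[-1,1]$, we get
$$\mathbb Ee^{-y}\le e^{-(1-3\alpha)/N},\qquad\mathbb Ee^{y^2}\le e^{2\alpha/N}.$$
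By Markov's inequality, each of the two conditions fails with probability at most $e^{-\alpha n/N}$. ∎

Now fix an admissible pair with $H\le h$. In particular $K\le h$. We let EAT run without the overall limit $T$, and show that with probability at least $1-\delta$ it is correct and uses at most $h\Phi=T$ samples. Implicit constants depend only on $\varepsilon$ and $q_+$.

**Step 1: A favourable event.** In Phase 1, an arm has at most $2b/\lceil h/K\rceil\le2aK$ possible block lengths. Draw its estimates for all of these in advance. Call the arm *good* if the estimate at each length $n$ is within $r(n)$ of its mean, and *bad* otherwise. By (1) and independence across arms, there are $m$ or more bad arms with probability at most
$$(2aK^2e^{-k/8})^m\le\delta/4 .$$
From now on we assume that at most $m$ arms are bad.

Let $M_i=(8R/(\alpha\Delta_i))^q$. Then $\sum_iM_i\le b$ and $r(n)=\alpha\Delta_i(M_i/n)^{1/q}$. A good arm is *ripe* if $n_i\ge M_i$, and *unripe* otherwise.

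A ripe arm satisfies $|\hat\mu_i-\mu_i|\le\alpha\Delta_i$, so $\Delta_i/2\le d_i\le2\Delta_i$. An unripe arm is active and satisfies $d_i\le2\Delta_i(M_i/n_i)^{1/q}$. Therefore
$$\lambda(u)\Delta_i^{-u}\le n_i(d_i/\Delta_i)^u\le\sqrt\kappa\,M_i\qquad\text{for $i$ unripe and }u\le q.\tag{4}$$

**Step 2: While some arm is unripe, the exponent is at most $q$.** We show that $\lambda(q)Z(q)\le\kappa b$, and may assume $\lambda(q)>0$.

The product $M_i\Delta_i^q$ does not depend on $i$. Applying (4) to one unripe arm thus gives $\lambda(q)\le\sqrt\kappa M_i\Delta_i^q$ for every $i$. For ripe $i$, this yields $\lambda(q)d_i^{-q}\le\kappa M_i$. For unripe $i$, we have $\lambda(q)d_i^{-q}\le n_i<M_i$.

The sum $Z(q)$ omits the $m$ largest of the terms $d_i^{-q}$, so it is at most their sum over the good arms. Hence $\lambda(q)Z(q)\le\kappa\sum_iM_i\le\kappa b$.

**Step 3: Phase 1 ends with every good arm ripe.** Consider a step proposed while some arm is unripe. By Step 2, it has an exponent $u\le q$. Use $d_j\le2\Delta_j$ for ripe arms and (4) for unripe arms:
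$$\lambda(u)\sum_{j\in J,\ j\text{ good}}\Delta_j^{-u}\le\sqrt\kappa\,\lambda(u)Z(u)+\sqrt\kappa\,b\le2\kappa^{3/2}b .$$
This sum omits at most $2m$ arms. The same bound therefore holds for the sum over the set $F$ of all arms except the $2m$ with smallest true gaps. If the arm $i$ to be doubled is ripe and belongs to $F$, then
$$n_i=\lambda(u)d_i^{-u}\le\sqrt\kappa\,\lambda(u)\Delta_i^{-u}\le2\kappa^2b\,W_i(\Delta_F).$$

Define $U_i=M_i+2\kappa^2bW_i(\Delta_F)$ for good arms in $F$, and $U_i=b$ for the other arms, of which there are at most $3m$. While some arm is unripe, arm $i$ is doubled only from lengths $n_i\le U_i$. These doublings cost at most $4kU_i$ in total. So the cost of the phase, including the proposed step, is at most
$$k\big(2h+4(3mb+b+2\kappa^2bS_K)\big)\le12kb(m+\kappa^2S_K).$$
No stopping condition can hold while an arm is unripe, which proves the claim.

**Step 4: Checking the signs.** Condition on Phase 1. Every good arm has the correct sign $s_i$, and satisfies $d_i\ge(1-\alpha)\Delta_i$ and $(1-\alpha)d_i\le\Delta_i\le2d_i$. As in Step 2,
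$$\sum_{j\in J}(R/d_j)^q\le\sum_{j\text{ good}}(R/d_j)^q\le h'.\tag{5}$$
Hence every $i\in J$, good or bad, has $d_i>0$ and
$$(R/d_i)^q\le h'w_i(q;d_J)\le N_i.\tag{6}$$
By Lemma 1(a) applied to $s_iX$, Phase 2 confirms a wrong sign with probability at most $Ke^{-L}\le\delta/4$.

Call $i\in J$ *quiet* if $(R/d_i)^q\le\eta N_i$. By Lemma 1(b) and independence, $m$ or more good quiet arms fail Phase 2 with probability at most
$$(2Ke^{-\alpha L})^m=(\delta/4)^{\alpha m}\le\delta/4 .$$
By (5), the $N_i$ of the arms that are not quiet sum to at most $h'/\eta$. Outside the events just excluded, the arms entering Phase 3 therefore satisfy
$$\sum N_i\le h'/\eta+2m(h'+1/\eta)=O(h).\tag{7}$$

**Step 5: The remaining arms.** With probability at least $1-2Ke^{-k'/8}\ge1-\delta/4$, all estimates in Phases 3 and 4 are within the radius given by (1).

In Phase 3 this radius is at most $d_i/4$, by (6). So Phase 3 confirms every good arm that enters it, and confirms no wrong sign. At most $2m$ arms are sampled in Phase 4, since each is bad or outside $J$. They are classified correctly because $b\ge M_i$.

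The four excluded events have total probability at most $\delta$.

**Step 6: Conclusion.** We count the samples. Since $k\le8\ell/m+O(\log K)$, the choice of $m$ bounds the cost of Phase 1 by
$$\varepsilon hS_K\ell+O\big(h(\ell+S_K\log K)\big).$$
Next, $q_+\alpha\le\varepsilon/4$ and $\varepsilon\le1/10$ give $(1-\alpha)^{-q_+}/(1-2\varepsilon)\le1+3\varepsilon$. So Phase 2 costs at most
$$K+\frac{(h'S_K+K/\eta)L}{1-2\varepsilon}\le(1+3\varepsilon)hS_K\ell+O\big(h(\ell+S_K\log K)\big).$$
By (7) and Step 5, Phases 3 and 4 cost $O(hk')=O(h(\ell+\log K))$. The total is at most $h\Phi$ for a suitable $C$. The proof used $S_K$ only as an upper bound on sums of the $W_i$, which gives the last assertion. ∎

### A.3 Proof of Theorem 3

Corollary 1 gives $S_K\ge(\log K)/G_K$, so we prove the upper bound. Fix $d$ and $\varepsilon,s>0$. Write $x_i=-\log d_i$ and $\psi(q)=\log\sum_ie^{qx_i}$, so that $w_i(q)=e^{qx_i-\psi(q)}$.

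**Step 1: A coordinate on $Q$.** The entropy of $w(q)$ is $\psi(q)-q\psi'(q)$. It lies in $[0,\log K]$ and has derivative $-q\psi''(q)$. Hence $\int_Qu\psi''(u)\,du\le\log K$. With $\beta=\sqrt{(\log K)/\Lambda}$, define the increasing function
$$z(q)=\frac{1+\varepsilon}2\int_{q_-}^q\Big(\frac\beta u+\frac{u\psi''(u)}\beta\Big)du .$$
It satisfies $z(q_+)\le(1+\varepsilon)\sqrt{\Lambda\log K}$.

Let $q_i$ attain $W_i$. The arms for which $q_i$ is an endpoint of $Q$ contribute at most $2$ to $\sum_iW_i$, and we set them aside. Every other arm satisfies $x_i=\psi'(q_i)$. Write $z_i=z(q_i)$. If $q_j\le q_i\le(1+\varepsilon)^2q_j$, the AM–GM inequality gives
$$(q_i-q_j)(x_i-x_j)\le\frac{q_i}{q_j}\int_{q_j}^{q_i}\frac{du}u\int_{q_j}^{q_i}u\psi''(u)\,du\le(z_i-z_j)^2.\tag{8}$$

**Step 2: Symmetrization.** Partition $Q$ into $D=\lceil\Lambda/(2\log(1+\varepsilon))\rceil$ intervals whose endpoints have ratio at most $(1+\varepsilon)^2$. Fix one interval $I$, restrict all sums to the arms with $q_i\in I$, and let $V=\sum_iW_i$. We have the identity
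$$w_j(q_i)\,w_i(q_j)=W_iW_j\,e^{-(q_i-q_j)(x_i-x_j)} .$$
Use $\sum_jw_j(q_i)\le1$, then AM–GM on the terms $(i,j)$ and $(j,i)$, and finally (8):
$$V\ge\sum_{i,j}W_i\,w_j(q_i)\ge\sum_{i,j}W_iW_j\,e^{-(z_i-z_j)^2/2}.\tag{9}$$

**Step 3: Conclusion.** The right side of (9) equals $\int_{\mathbb R}f^2$, where
$$f(t)=(2/\pi)^{1/4}\sum_iW_ie^{-(t-z_i)^2}.$$
Enlarge the interval $z(I)$ by $s$ on each side. The integral of $f$ over the enlarged interval is at least $(2/\pi)^{1/4}\sqrt\pi\,\mathrm{erf}(s)V$. By Cauchy–Schwarz,
$$V\ge\frac{\sqrt{2\pi}\,\mathrm{erf}(s)^2\,V^2}{|z(I)|+2s}.$$
Solving for $V$ and summing over the $D$ intervals gives
$$S_K\le2+\frac{(1+\varepsilon)\sqrt{\Lambda\log K}+2sD}{\sqrt{2\pi}\,\mathrm{erf}(s)^2}.$$
Let $K\to\infty$, and then $s\to\infty$ and $\varepsilon\to0$. ∎

### A.4 Proof of Proposition 1

Let $D=3+4\cdot32^{q_+}$, $k=\lceil8\log(DK^2/\delta)\rceil$ and $h=T/(kD)$. For a suitable $C'$, the assumption on $T$ gives $H\le h$.

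Start every arm at $n_i=\lceil2h/K\rceil\ge2$, with $\hat\mu_i=\mathrm{MoM}(k,n_i)$. Repeatedly double $n_i$ and recompute $\hat\mu_i$ for the arm with the smallest index
$$\frac{\log(|\hat\mu_i|/(24R))}{\log n_i}.$$
Stop when the next step would exceed the budget, and output the signs of the estimates.

Each arm has at most $DK$ possible lengths. So with probability at least $1-\delta$, all estimates are within the radius given by (1). Work on this event.

The index of arm $i$ exceeds $-1/q$ exactly when $|\hat\mu_i|>3r(n_i)$. In that case $\Delta_i>2r(n_i)$, so its current estimate and all later ones have the right sign. Otherwise $\Delta_i\le4r(n_i)$, that is, $n_i\le(32R/\Delta_i)^q$.

Until all indices exceed $-1/q$, only arms of the second kind are doubled. This costs at most $k(3h+4\cdot32^{q_+}h)=T$, including initialization. So all indices exceed $-1/q$ at some time within the budget, and the output is correct. ∎

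### A.5 Proof of Theorem 4

**Step 1: A necessary share.** On a problem with constant arms $d$, the pulls of an index policy are deterministic. Inequality (2) with $\varepsilon=1$ gives
$$\liminf_{T\to\infty}\frac{T_j}T\ge\frac{3W_j(d)}{8\cdot3^{q_+}\rho}.\tag{10}$$

**Step 2: Two arms in isolation.** Put $x=K^{1/q_+}$, $g=K^{(1-q_-/q_+)/2}$ and $D=\lceil g\rceil\le K-1$. Note that $g^2x^{q_-}=K$.

Consider an arm constantly equal to $1$, and an arm with a larger label constantly equal to $x$. For a given $T$, their pulls are interleaved according to one infinite sequence, which does not depend on the other arms. Let $n=\lceil T/D\rceil$ and $n'=\lceil T/(K-1)\rceil$. In that sequence, either the first arm reaches $n$ pulls before the second reaches $n'$, or the reverse happens. One of these two cases occurs for infinitely many $T$.

**Step 3: The first case.** Let the first $D$ arms equal $1$, let arm $j=D+1$ equal $x$, and let all other arms equal $Kx$. Arm $j$ cannot receive $n'$ pulls, since the first $D$ arms would already have received $Dn\ge T$. So $T_j/T\le1/(K-1)\le3/(2K)$. Taking the exponent $q_-$,
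$$1/W_j(d)\le Dx^{q_-}+2\le4gx^{q_-}=4K/g .$$
Then (10) gives $\rho\ge g/(16\cdot3^{q_+})$.

**Step 4: The second case.** Let $d=(1,x,\dots,x)$. Arm 1 cannot receive $n$ pulls, since the others would already have received $(K-1)n'\ge T$. So $T_1/T\le1/g$. Taking the exponent $q_+$ gives $W_1(d)\ge1/2$. Then (10) gives $\rho\ge3g/(16\cdot3^{q_+})$. ∎

### A.6 Proof of Theorem 5

**Step 1: The upper bound.** Translate so that $\mu^*=0$. Run EAT, and return the unconfirmed arm with the largest Phase 4 estimate.

In Section A.2, count $i^*$ as bad by convention, and define $M_i$ only for $i\ne i^*$. With probability at least $1-\delta/4$, fewer than $m$ of the other arms are bad. So at most $m$ arms are bad in total, and the analysis applies unchanged.

On the events of that analysis, arm $i^*$ is never confirmed, because Lemma 1(a) and the argument for Phase 3 both cover a mean of zero. The Phase 4 estimates are accurate to $r(b)\le\alpha\min_{i\ne i^*}\Delta_i$, so $i^*$ is returned. The budget is that of Theorem 2.

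**Step 2: The alternatives.** Fix $\varepsilon\in(0,1/2)$. In the reference environment, arm $i$ always returns $-d_i$. In alternative $j$, arm $j$ instead returns $-d_j+\omega d_j\xi/\theta$, with $\xi\sim\mathrm{Bernoulli}(\theta)$ and $\omega\in\{1,2\}$. For small $\theta$, the value $R=(1+\varepsilon)\omega d_j\theta^{-1/q}$ is admissible. In both parts, arm $j$ is the best arm and $H\le K+c_j/\theta$, for the following constants $c_j\ge1$.

- For part 1, take $\omega=1$ and $q$ attaining $W_j(d)$. Every alternative has $\mu^*=0$, and $c_j=(1+\varepsilon)^{q_+}/W_j(d)$.
- For part 2, take $\omega=2$, $d_i=2^i$ and any $q\in Q$. The gaps are $d_i+d_j$, and $\sum_{i\ne j}(d_j/(d_i+d_j))^q\le j$. So $c_j=(2+2\varepsilon)^{q_+}j$.

**Step 3: Conclusion.** Choose $\theta=\theta_j$ as in Section A.1, and let $E_j$ be the event that the output is not $j$. For each $T$, all but at most $1/\varepsilon$ arms satisfy $\mathbb P_0(E_j)\ge1-\varepsilon$. For these arms, the change of measure of Section A.1 applied to $E_j$ gives
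$$\mathbb E_0T_j\ge(1-\varepsilon)\frac{\log((1-\varepsilon)/\delta)}{-\log(1-\theta_j)}.$$
Sum over them and let $T\to\infty$:
$$\rho\ge(1-\varepsilon)\frac{\log((1-\varepsilon)/\delta)}\ell\Big(\sum_j\frac1{c_j}-\frac1\varepsilon\Big).$$
For part 1, take the supremum over $d$ and apply Theorem 3. For part 2, use $\sum_j1/j\ge\log K$. Letting $K\to\infty$ and then $\varepsilon\to0$ proves both lower bounds. ∎
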